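# Cold-Start Recovery with an Elementary Guarantee: A Resampling Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—The DecRec algorithm of Barjasteh, Forsati, Ross, Esfahanian and Radha extends a completed block of ratings to new users and items by means of two side-information subspaces. Its published error bound is false as stated, as a rank-one example shows. We therefore prove a corrected theorem, with the published error factor and the published constant in the sample size. The residual is the whole part of the rating matrix that the subspaces miss, and the sample size depends on their dimension and coherence. Counterexamples show why each correction is needed. The published argument relies on a matrix Chernoff inequality for sampling without replacement. We replace that inequality by estimating one second moment in two ways. The proof is self-contained and uses no matrix exponentials, trace concavity theorems or symmetrization.

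**Index Terms**—Cold-start recommendation, side information, row sampling, randomized Kaczmarz method

## 1 Introduction

A recommender cannot learn about a new user or item from ratings alone. Barjasteh et al. [2] address this problem in two stages. Their algorithm, DecRec, completes the block of ratings belonging to existing users and items. It then extends the block by least squares, using the leading eigenvectors of two similarity matrices. Their main theorem [2, Theorem 5.1] bounds the error when the block is chosen uniformly at random.

The difficult step is to show that a random set of rows of a matrix with orthonormal columns has no very small singular value. In [2] this is quoted from Gittens [4], whose proof in turn quotes matrix concentration theory. This leads to our question: *Can the recovery guarantee, including its sampling estimate, be proved from first principles in about a page?*

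The statement must be repaired first. **The theorem as printed in [2] is false, and what we prove is a corrected version.** There are two substantive changes and one minor one.

1. The printed residual omits two cross terms that the algorithm cannot recover. We restore them.
2. The printed sample size uses the rank and coherence of the rating matrix. We use the dimension and coherence of the side-information subspaces, to which [2] actually applies its sampling lemma.
3. For one-dimensional subspaces, we claim confidence $1-\delta$ only for $\delta\le 1/2$. The claim can fail for $\delta$ near $1$.

No constant is weakened. In fact, the error factor decreases from $(1+2n/p)(1+2m/q)$ to $9\sqrt{nm/(pq)}$ for a $p\times q$ block of an $n\times m$ matrix.

The simplification comes from resampling. We draw rows from the sample, with replacement, and multiply the corresponding contractions. If the sample nearly misses a direction, the mean of this product shrinks that direction slowly. But to an observer who does not know the sample, the draws are spread over all the rows, so the product shrinks quickly. Hence samples that nearly miss a direction are rare.

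**Outline.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 recalls the estimator and the published claim. Section 5 states and proves the corrected theorem. Section 6 gives the counterexamples, and Section 7 concludes.

## 2 Related Research

The relevant work falls into four groups. None of its results is assumed in our proof.

**Completion with side information.** Inductive matrix completion also uses given row and column subspaces, but it samples individual entries. See Xu et al. [18] and, for inexact subspaces, Yang and Ma [19]. In the cold-start setting, whole rows and columns are missing.

**Reconstruction from selected coordinates.** The deterministic part of our proof is the standard projection argument for empirical interpolation [3]. Peherstorfer et al. [11] treat its least-squares form with random samples. Kirsten and Simoncini [9, Proposition 6.1] give a two-sided version for square sampled bases, with the same residual as ours. We claim no novelty for this part.

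**Matrix concentration.** The closest earlier result to our sampling lemma is [4, Lemma 1], which follows from Tropp's Chernoff bound [14, Theorem 2.2]. That bound has three ingredients: the matrix Laplace transform method [1], a trace inequality based on Lieb's concavity theorem [15], and a comparison between sampling with and without replacement [7], [8]. The Golden–Thompson inequality can replace Lieb's theorem here. Other approaches to independent sums use noncommutative Khintchine inequalities [12], symmetrization with Golden–Thompson [10], symmetrization with trace moments [16], or Gaussian comparison [17]. Our argument needs none of these tools and treats sampling without replacement directly.

**Products of random contractions.** Our one-step estimate is the calculation used by Strohmer and Vershynin [13] for the randomized Kaczmarz method. Comparing the mean iterate with the mean squared error is also standard in that subject [5]. Gross's golfing scheme [6] uses a random iteration as a proof device in matrix completion. Resampling a sample and then applying Jensen's inequality is the idea behind Hoeffding's comparison [7], [8]. Our contribution is to combine these ideas into a tail bound for the smallest eigenvalue. We are not aware of an earlier proof of this form.

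## 3 The Setting

We mostly follow the notation of [2], summarized in Table 1. Logarithms are natural. The Frobenius norm, spectral norm and pseudoinverse are written $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_2$ and $(\cdot)^\dagger$. For symmetric matrices, $\mathbf X\preceq\mathbf Y$ means that $\mathbf Y-\mathbf X$ is positive semidefinite.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $\mathbf R\in\mathbb R^{n\times m}$ | Full rating matrix, of rank $r$ |
| $\mathbf A,\ \mathbf B$ | User and item similarity matrices |
| $\mathbf U_A\in\mathbb R^{n\times s},\ \mathbf U_B\in\mathbb R^{m\times s}$ | Their $s$ leading orthonormal eigenvectors |
| $\mathbf P_A,\ \mathbf P_B$ | The projections $\mathbf U_A\mathbf U_A^\top$ and $\mathbf U_B\mathbf U_B^\top$ |
| $\mathbf M\in\mathbb R^{p\times q}$ | Ratings of existing users on existing items |

The matrices $\mathbf R$, $\mathbf U_A$ and $\mathbf U_B$ are fixed. The existing users form a uniformly random $p$-element subset of $[n]$, and the existing items form a uniformly random $q$-element subset of $[m]$. The two subsets need not be independent. Let $\mathbf\Pi_1\in\{0,1\}^{p\times n}$ and $\mathbf\Pi_2\in\{0,1\}^{q\times m}$ select these coordinates, and put

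$$
\mathbf M=\mathbf\Pi_1\mathbf R\mathbf\Pi_2^\top,\qquad
\widehat{\mathbf U}_A=\mathbf\Pi_1\mathbf U_A,\qquad
\widehat{\mathbf U}_B=\mathbf\Pi_2\mathbf U_B.
$$

As in [2, Sections 3 and 4], we assume that the completion stage recovers $\mathbf M$ exactly.

## 4 Transduction with Similarity Information

### 4.1 The Estimator as a Linear Map

DecRec factors $\mathbf M$, regresses the factors on $\widehat{\mathbf U}_A$ and $\widehat{\mathbf U}_B$, and extends them by $\mathbf U_A$ and $\mathbf U_B$. Since $(\mathbf X^\top\mathbf X)^\dagger\mathbf X^\top=\mathbf X^\dagger$, the output of [2, Algorithm 1] is $\widehat{\mathbf R}=\mathcal T(\mathbf R)$, where

$$
\mathcal T(\mathbf Z)=\mathbf U_A\widehat{\mathbf U}_A^\dagger\,\mathbf\Pi_1\mathbf Z\mathbf\Pi_2^\top\,(\widehat{\mathbf U}_B^\dagger)^\top\mathbf U_B^\top. \tag{1}
$$

Define

$$
\mathbf R_*=\mathbf P_A\mathbf R\mathbf P_B,\qquad \mathbf D=\mathbf R-\mathbf R_*.
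$$

We have $\mathbf U_A^\top\mathbf D\mathbf U_B=\mathbf 0$. Thus $\mathbf D$ is orthogonal, in the Frobenius inner product, to every matrix of the form $\mathbf U_A\mathbf C\mathbf U_B^\top$. Both $\widehat{\mathbf R}$ and $\mathbf R_*$ have this form, so for every sample

$$
\|\mathbf R-\widehat{\mathbf R}\|_{\mathrm F}^2=\|\mathbf D\|_{\mathrm F}^2+\|\widehat{\mathbf R}-\mathbf R_*\|_{\mathrm F}^2. \tag{2}
$$

### 4.2 The Published Bound

In [2], the matrix $\mathbf D$ is split into three mutually orthogonal parts:

$$
\mathbf R_{\mathrm L}=\mathbf P_A\mathbf R(\mathbf I-\mathbf P_B),\quad
\mathbf R_{\mathrm R}=(\mathbf I-\mathbf P_A)\mathbf R\mathbf P_B,\quad
\mathbf R_{\mathrm E}=(\mathbf I-\mathbf P_A)\mathbf R(\mathbf I-\mathbf P_B).
$$

The published theorem assumes $p,q\ge 8\mu r\log(r/\delta)$, where $\mu$ is the coherence of the singular vectors of $\mathbf R$. It asserts that, with probability $1-\delta$,

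$$
\|\mathbf R-\widehat{\mathbf R}\|_{\mathrm F}\le\left(1+\frac{4nm}{pq}+\frac{2n}{p}+\frac{2m}{q}\right)\|\mathbf R_{\mathrm E}\|_{\mathrm F}. \tag{3}
$$

By (2), this fails whenever $\mathbf R_{\mathrm E}=\mathbf 0$ and $\mathbf R_{\mathrm L}\ne\mathbf 0$. The faulty step is [2, Eq. (13)], which bounds terms involving $\mathbf R_{\mathrm L}$ and $\mathbf R_{\mathrm R}$ by multiples of $\|\mathbf R_{\mathrm E}\|_{\mathrm F}$.

## 5 Analysis of Recovery Error

**Theorem 5.1.** *Let $\mathbf R\in\mathbb R^{n\times m}$, and let $\mathbf U_A$ and $\mathbf U_B$ have coherence at most $\mu$. Let $0<\delta<1$, and suppose that the rows and columns of $\mathbf M$ are sampled uniformly, with*

$$
p,\,q\ \ge\ 8\mu s\log(s/\delta).
$$

*Then, with probability at least $1-2\delta^2/s$,*

$$
\|\mathbf R-\widehat{\mathbf R}\|_{\mathrm F}
\le 9\sqrt{\frac{nm}{pq}}\,\|\mathbf D\|_{\mathrm F}
\le\left(1+\frac{4nm}{pq}+\frac{2n}{p}+\frac{2m}{q}\right)\|\mathbf D\|_{\mathrm F}.
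$$

*This probability is at least $1-\delta$ whenever $s\ge2$ or $\delta\le1/2$.*

**Definition 5.2.** *A matrix $\mathbf U\in\mathbb R^{n\times s}$ with orthonormal columns has coherence at most $\mu$ if each row has squared norm at most $\mu s/n$.*

The squared row norms sum to $s$, so $\mu\ge1$. The entrywise condition $|\mathbf U_{ij}|\le\sqrt{\mu/n}$ used in [2] implies this one.

**Remark 5.3.** By (2), the error is never less than $\|\mathbf D\|_{\mathrm F}$, so the theorem determines it up to the stated factor. When the cross terms vanish, $\mathbf D=\mathbf R_{\mathrm E}$ and we obtain inequality (3) itself. No assumption on the rank of $\mathbf R$ is needed.

All the probability in the proof is contained in the following lemma.

**Lemma 5.4.** *Let $\mathbf U\in\mathbb R^{n\times s}$ have orthonormal columns, rows $\mathbf x_1^\top,\dots,\mathbf x_n^\top$, and coherence at most $\mu$. Put $L=\mu s$. If $S$ is a uniformly random $p$-element subset of $[n]$ and $0<\epsilon<1$, then*

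$$
\Pr\left[\lambda_{\min}\Big(\sum_{i\in S}\mathbf x_i\mathbf x_i^\top\Big)\le\frac{\epsilon p}{n}\right]
\le\frac{s\,e^{-p/(2L)}}{(1-\epsilon)^{2p/L}}.
$$

*Proof.* Call the event $\mathcal B$. The matrices $\mathbf X_i=(n/L)\mathbf x_i\mathbf x_i^\top$ satisfy

$$
\mathbf 0\preceq\mathbf X_i\preceq\mathbf I,\qquad \sum_{i=1}^n\mathbf X_i=\frac nL\,\mathbf I. \tag{4}
$$

Given $S$, draw $j_1,\dots,j_p$ independently and uniformly from $S$. Set

$$
\mathbf W_0=\mathbf I_s,\qquad \mathbf W_{t+1}=(\mathbf I-\mathbf X_{j_{t+1}})\mathbf W_t.
$$

We estimate $\mathbb E\|\mathbf W_p\|_{\mathrm F}^2$ in two ways.

*With $S$ revealed.* The factors are conditionally independent, so

$$
\mathbb E[\mathbf W_p\mid S]=\Big(\mathbf I-\frac1p\sum_{i\in S}\mathbf X_i\Big)^p.
$$

On $\mathcal B$, this symmetric matrix has an eigenvalue at least $(1-\epsilon/L)^p$. Since $L\ge1$, Bernoulli's inequality gives $(1-\epsilon/L)^L\ge1-\epsilon$. Hence, by Jensen's inequality,

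$$
\mathbb E\|\mathbf W_p\|_{\mathrm F}^2
\ge\mathbb E\big\|\mathbb E[\mathbf W_p\mid S]\big\|_{\mathrm F}^2
\ge\Pr[\mathcal B]\,(1-\epsilon)^{2p/L}. \tag{5}
$$

*With $S$ hidden.* For $0\le t<p$, condition only on $j_1,\dots,j_t$, and write $\mathbb E_t$ for the conditional expectation. Suppose these draws take $d\le t$ distinct values. Every $p$-element set containing those values produces the observed sequence with the same probability $p^{-t}$. Thus $S$ is conditionally uniform among such sets, and

$$
\Pr[j_{t+1}=i\mid j_1,\dots,j_t]=
\begin{cases}
\dfrac1p&\text{if $i$ has already been drawn},\\[2mm]
\dfrac1p\cdot\dfrac{p-d}{n-d}&\text{otherwise}.
\end{cases}
$$

Both values are at least $(1-t/p)/n$. By (4), it follows that $\mathbb E_t\mathbf X_{j_{t+1}}\succeq\frac{1-t/p}{L}\mathbf I$. Also by (4), $(\mathbf I-\mathbf X_i)^2\preceq\mathbf I-\mathbf X_i$. Therefore

$$
\mathbb E_t\|\mathbf W_{t+1}\|_{\mathrm F}^2
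\le\operatorname{tr}\big(\mathbf W_t^\top(\mathbf I-\mathbb E_t\mathbf X_{j_{t+1}})\mathbf W_t\big)
\le e^{-(1-t/p)/L}\,\|\mathbf W_t\|_{\mathrm F}^2.
$$

Since $\|\mathbf W_0\|_{\mathrm F}^2=s$ and $\sum_{t=0}^{p-1}(1-t/p)=(p+1)/2$, iteration gives

$$
\mathbb E\|\mathbf W_p\|_{\mathrm F}^2\le s\,e^{-p/(2L)}. \tag{6}
$$

Comparing (5) and (6) proves the lemma. ∎

*Proof of Theorem 5.1.* Apply Lemma 5.4 to $\mathbf U_A$ with $\epsilon=1-e^{-1/8}=0.1175\ldots$. The failure probability is at most $s\,e^{-p/(4\mu s)}\le\delta^2/s$. The same argument applies to $\mathbf U_B$. Thus, with probability at least $1-2\delta^2/s$, both sampled matrices have full column rank and

$$
\|\widehat{\mathbf U}_A^\dagger\|_2^2\le\frac{n}{\epsilon p},\qquad
\|\widehat{\mathbf U}_B^\dagger\|_2^2\le\frac{m}{\epsilon q}. \tag{7}
$$

On this event $\widehat{\mathbf U}_A^\dagger\widehat{\mathbf U}_A=\widehat{\mathbf U}_B^\dagger\widehat{\mathbf U}_B=\mathbf I$. Hence $\mathcal T(\mathbf R_*)=\mathbf R_*$, and so $\widehat{\mathbf R}-\mathbf R_*=\mathcal T(\mathbf D)$. The matrices $\mathbf U_A,\mathbf U_B,\mathbf\Pi_1,\mathbf\Pi_2$ have spectral norm one. Combining (1), (2) and (7) gives

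$$
\|\mathbf R-\widehat{\mathbf R}\|_{\mathrm F}^2
\le\Big(1+\frac{nm}{\epsilon^2pq}\Big)\|\mathbf D\|_{\mathrm F}^2
\le81\,\frac{nm}{pq}\,\|\mathbf D\|_{\mathrm F}^2,
$$

because $\epsilon^{-2}<80$ and $nm\ge pq$. Finally, $1+2x-3\sqrt x=(2\sqrt x-1)(\sqrt x-1)\ge0$ for $x\ge1$. Taking $x=n/p$ and $x=m/q$ yields

$$
9\sqrt{\frac{nm}{pq}}\le\Big(1+\frac{2n}p\Big)\Big(1+\frac{2m}q\Big)=1+\frac{4nm}{pq}+\frac{2n}{p}+\frac{2m}{q}.\qquad∎
$$

**Remark 5.5.** Lemma 5.4 does not reproduce the full matrix Chernoff inequality. It is informative only for $\epsilon<1-e^{-1/4}$, and its exponent is smaller than that of [14]. It nevertheless suffices for the published error factor at the published sampling constant $8$.

## 6 Counterexamples

We now justify each departure from the printed statement. Throughout, $n=m=48$, the matrix $\mathbf R$ has rank one, and $\mathbf 1$ is the all-ones vector. In Sections 6.1–6.3 we take $\delta=1/4$ and $p=q=23$. There $\mathbf R$ has coherence at most $2$, and $23>16\log4$, so the published hypotheses hold.

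### 6.1 The Residual

Let $\mathbf A=\mathbf B=\mathbf 1\mathbf 1^\top$ and $s=1$. Let $\mathbf z$ have 24 entries equal to $1$ and 24 equal to $-1$. Put $\mathbf R=\mathbf 1(3\cdot\mathbf 1+\mathbf z)^\top$, so every user rates half of the items 4 and the other half 2. The coherence of $\mathbf R$ is $8/5$, and both subspaces have coherence $1$.

Here $\mathbf R_{\mathrm E}=\mathbf 0$, so (3) predicts exact recovery. But $\mathbf D=\mathbf 1\mathbf z^\top$, and (2) shows that the error is at least $48$ for every sample.

### 6.2 The Coherence

Let $\mathbf R=\mathbf B=\mathbf 1\mathbf 1^\top$ and $s=1$. Let $\mathbf A=\mathbf w\mathbf w^\top$, where $\mathbf w=(1,\eta,\dots,\eta)^\top$ and $0<\eta<1$. With probability $25/48>\delta$, the first user is not sampled. In that case (1) gives $\widehat{\mathbf R}=\eta^{-1}\mathbf w\mathbf 1^\top$, and the error is $\sqrt{48}\,(\eta^{-1}-1)$.

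This tends to infinity as $\eta\to0$, while $\|\mathbf D\|_{\mathrm F}\le\|\mathbf R\|_{\mathrm F}=48$. Incoherence of $\mathbf R$ is therefore insufficient, even with the corrected residual and $s=r$.

### 6.3 The Dimension

Let $\mathbf R=\mathbf 1\mathbf 1^\top$ and $s=24$. Let $\mathbf A=\mathbf B$ be block diagonal, with 24 all-ones blocks of size two. Take the normalized indicators of the pairs as the columns of $\mathbf U_A=\mathbf U_B$. All coherences equal $1$, and $\mathbf D=\mathbf 0$.

Any 23 users miss some pair, and the rows of $\widehat{\mathbf R}$ belonging to that pair are zero. Recovery is never exact. Thus $s$ cannot be replaced by $r$ in the sample size.

### 6.4 The Confidence Level

Let $s=1$ and $\mathbf R=\mathbf A=\mathbf B=\mathbf w\mathbf w^\top$, where $\mathbf w$ is the indicator of three coordinates. All coherences equal $16$, and $\mathbf D=\mathbf 0$. For $\delta=e^{-1/128}$, the sample-size condition allows $p=q=1$.

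If the row and column are chosen independently, recovery is exact with probability $1/256$, which is less than $1-\delta$. Some restriction on $\delta$ is therefore needed for confidence $1-\delta$ when $s=1$.

## 7 Conclusions

The published recovery bound for DecRec fails as stated. It holds with its original constants once the cross terms are restored and the sampling hypothesis is placed on the side-information subspaces, provided $s\ge2$ or $\delta\le1/2$. The proof consists of one orthogonal decomposition and two estimates of the second moment of a resampled product. It needs no external concentration theorem.
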